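\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lr}{\lambda_{\mathrm r}}

\begin{document}

\title{A Short Proof of a Tracking Condition for Multi-Agent
Networks with Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, He, Tang and Zhang base their leader selection method for
switching networks on a theorem with two parts. Two eigenvalue
conditions yield a family of Lyapunov matrices, and such a family
guarantees tracking if it also meets a jump condition and a bound on
the topology-dependent dwell time (TDDT). We give a short,
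self-contained proof. First, one matrix per topology settles the
existence part, and one eigenvalue condition turns out to be
unnecessary. Second, one differential inequality gives exponential
tracking. As in the original proof, the matrices obey a terminal
inequality that the printed statement does not list. Third, a
counterexample shows that the theorem is false if it is read without
this inequality. We also prove the accompanying bound on the
submodularity ratio directly.
\end{abstract}

\begin{IEEEkeywords}
Leader selection, multi-agent networks, switching topologies, dwell
time, submodularity ratio.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} a leader-follower network, only some agents observe
the reference signal, and the others rely on their neighbors. Whether
all agents track the reference depends on which of them lead. When the
topology switches, it also depends on how long each topology stays
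active, since the error dynamics may be unstable under every single
topology. Chen, He, Tang and Zhang \cite{Chen} select leaders in this
setting. Their main result \cite[Theorem~1]{Chen} is the sufficient
condition for tracking on which their metric and algorithms are built.

Three lines of earlier work are relevant. First, submodular methods for
leader selection were developed by Clark, Bushnell and Poovendran
\cite{Clark}. Liu \emph{et al.} \cite{Liu} reduce a robust input
selection problem to an eigenvalue test by bounding the solution of a
Lyapunov equation, and \cite{Chen} takes the same route. Second,
Lyapunov matrices that are piecewise linear in time were used for
dwell-time problems by Allerhand and Shaked \cite{AS}, and for systems
with all modes unstable by Xiang and Xiao \cite{XX}. Other criteria for
dwell times in a range appear in \cite{BS,DR}. Third, Das and Kempe
\cite{DK} bound the submodularity ratio in regression by sparse
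eigenvalues; a related projection estimate appears in \cite{Alt}. A
later article on the problem of \cite{Chen} is \cite{Chen23}. We have
not consulted its full text, and our comparisons refer to \cite{Chen}.

The proof in \cite{Chen} uses an eigenvalue lemma, an auxiliary
eigenvalue ratio, two different Lyapunov equations and a published bound
on their solutions. It then invokes the stability theorem of \cite{XX}.
The eigenvalue estimates serve to keep the matrices below the identity
and to control the differences between consecutive matrices. Neither
task needs an estimate: the inequalities are homogeneous, and the
differences may be taken to be zero.

This paper contributes the following.
\begin{itemize}
\item We prove both parts of the tracking theorem with no auxiliary
lemma and no cited stability result. The first eigenvalue condition is
dropped, and the convergence is exponential. The interpolation in the
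second part is the device of \cite{AS,XX}, written out in full for
topology-dependent parameters.
\item We make explicit a terminal inequality that the proof in
\cite{Chen} derives for its matrices and then uses. Our matrices satisfy
it too. We show that it cannot be omitted from the convergence part,
even when all the printed hypotheses hold.
\item We prove the bound on the submodularity ratio
\cite[Theorem~2]{Chen} by one projection estimate, without using the
regression result of \cite{DK}.
\end{itemize}

Section~II fixes notation, and Section~III describes the network and the
conditions. Section~IV contains the two proofs. Section~V gives
examples, and Section~VI concludes.

\section{Preliminaries}

\subsection{Notations}
The symbols $\prec$ and $\preceq$ denote the definite and semidefinite
orders on symmetric matrices, and $\lambda_{\min}$, $\lambda_{\max}$
their extreme eigenvalues. For a square matrix $M$, $\lr(M)$ is an
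eigenvalue of largest real part, and $M$ is Hurwitz if $\re\lr(M)<0$.
Norms are Euclidean or spectral, and $\otimes$ is the Kronecker product.

\subsection{Algebraic Graph Theory}
A topology is a simple digraph on the agent set $\Omega=\{1,\dots,N\}$.
Its Laplacian has zero row sums, and its off-diagonal $(i,j)$ entry is
$-1$ if $i$ receives from $j$ and $0$ otherwise. The Laplacian of an
undirected graph is symmetric and positive semidefinite.

\subsection{Submodularity}
\begin{definition}[\cite{DK}]
For $U\subseteq\Omega$ and $k\ge1$, the submodularity ratio of a set
function $f$ is
\[
\gamma_{U,k}=\min_{W,S}
\frac{\sum_{j\in S}\bigl(f(W)-f(W\cup\{j\})\bigr)}{f(W)-f(W\cup S)}.
\]
The minimum is over disjoint sets $W\subseteq U$ and $S\subseteq\Omega$
with $|S|\le k$ and nonzero denominator.
\end{definition}

\section{Problem Description}

\subsection{Dynamics}
Let $\cP$ be a finite set of topologies with Laplacians $L_p$. The agents
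have self-dynamics $A\in\mathbb R^{n\times n}$, and the leaders use gains
$K_p\in\mathbb R^{n\times n}$. Let $D_S$ be the diagonal indicator matrix
of the leader set $S$. In the model of \cite{Chen}, the stacked tracking
error obeys
\begin{equation}\label{sys}
\begin{split}
\dot\epsilon(t)&=\cA_{\sigma(t)}\epsilon(t),\\
\cA_p&=I_N\otimes A-L_p\otimes I_n-D_S\otimes K_p .
\end{split}
\end{equation}
The signal $\sigma$ is right continuous and changes value at times
$t_1<t_2<\cdots$, with $t_0=0$. Given
$0<\tau_p^{\min}\le\tau_p^{\max}$, we call $\sigma$ \emph{admissible} if
$t_{j+1}-t_j\in[\tau_p^{\min},\tau_p^{\max}]$ whenever $\sigma(t_j)=p$.

\subsection{The Conditions for Tracking}
For each $p\in\cP$, fix $\eta_p>0$, $\mu_p\in(0,1)$ and an integer
$l_p\ge1$. Write
\begin{gather*}
h_p=\tau_p^{\min}/l_p,\qquad
\Lambda_p(P)=\cA_p^TP+P\cA_p-\eta_pP,\\
\cA_p^{(1)}=\cA_p-\tfrac12(h_p^{-1}+\eta_p)I,\\
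\beta_p=\frac{\lambda_{\max}\bigl((\cA_p^{(1)})^T+\cA_p^{(1)}\bigr)}
{2\re\lr(\cA_p^{(1)})}.
\end{gather*}
Theorem~1 of \cite{Chen} assumes that all modes are unstable and that,
for a small $\varphi>0$ and all $p$,
\begin{align}
\re\lr(\cA_p^{(1)})+\frac{l_p+\varphi}{2\beta_p\tau_p^{\min}}&<0,
\label{C1}\\
\re\lr(\cA_p)+\tfrac12(h_p^{-1}-\eta_p)&<0.\label{C2}
\end{align}
Its first assertion is that there are matrices $0\prec P_{p,i}\prec I$,
$0\le i\le l_p$, such that for $0\le i<l_p$,
\begin{align}
\Lambda_p(P_{p,i})+(P_{p,i+1}-P_{p,i})/h_p&\prec0,\label{L1}\\
\Lambda_p(P_{p,i+1})+(P_{p,i+1}-P_{p,i})/h_p&\prec0.\label{L2}
\end{align}
The matrices in its proof also satisfy the \emph{terminal inequality}
\begin{equation}\label{T}
\Lambda_p(P_{p,l_p})\prec0 .
\end{equation}
Its second assertion is that $\epsilon(t)\to0$ under admissible switching
if, in addition,
\begin{align}
P_{q,0}&\preceq\mu_qP_{p,l_p}\quad(p\ne q),\label{J}\\
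\log\mu_p+\eta_p\tau_p^{\max}&<0.\label{D}
\end{align}

Inequality \eqref{T} is absent from the printed statement. The proof in
\cite{Chen} deduces it from inequality (20) there, and needs it as
hypothesis (7) of Lemma~1 there. We therefore include it in both parts of
the theorem. This covers every family of matrices covered by the original
argument. Proposition~\ref{counter} shows that the wider reading, with
arbitrary solutions of \eqref{L1}--\eqref{L2}, is false.

\section{Proofs for the Leader Selection Method}

We first prove the tracking theorem, and then the bound for the selection
metric. The two proofs are independent.

\subsection{The Sufficient Condition for Tracking}

\begin{theorem}\label{main}
Consider the system \eqref{sys} with the parameters of Section~III.
\begin{enumerate}
\item[(a)] If \eqref{C2} holds for all $p$, then there are matrices
$0\prec P_{p,i}\prec I$ satisfying \eqref{L1}--\eqref{T}.
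\item[(b)] Let $P_{p,i}\succ0$ be any matrices satisfying
\eqref{L1}--\eqref{T}. If \eqref{J} and \eqref{D} hold, then there are
$c,\alpha>0$ such that, for every admissible $\sigma$,
\[
\|\epsilon(t)\|\le c\,e^{-\alpha t}\|\epsilon(0)\|,\qquad t\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{C2}, the matrix $M=\cA_p-\frac12\eta_pI$ is Hurwitz. Hence
$X=\int_0^\infty e^{M^Tt}e^{Mt}\,dt\succ0$ exists, and
$\Lambda_p(X)=M^TX+XM=-I$. Take $P_{p,i}=X/(2\|X\|)$ for every $i$. Then
$0\prec P_{p,i}\prec I$, and each left side in \eqref{L1}--\eqref{T}
equals $-I/(2\|X\|)$.

(b) Let $P_p(s)$ equal $P_{p,i}$ at $s=ih_p$, be affine between these
nodes, and stay equal to $P_{p,l_p}$ for $s\ge\tau_p^{\min}$. Away from
the nodes,
\begin{equation}\label{key}
\Lambda_p(P_p(s))+P_p'(s)\prec0 .
\end{equation}
Indeed, between two nodes this is a convex combination of \eqref{L1} and
\eqref{L2}, and after the last node it is \eqref{T}.

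For $t\in[t_j,t_{j+1})$ and $p=\sigma(t_j)$, put
$V(t)=\epsilon(t)^TP_p(t-t_j)\epsilon(t)$. On this interval $V$ is
continuous, and \eqref{key} gives $\dot V\le\eta_pV$ off the nodes. If
$j\ge1$, the preceding topology has reached its last node by time $t_j$,
so \eqref{J} gives $V(t_j)\le\mu_pV(t_j^-)$. Thus, throughout the
interval,
\[
V(t)\le\rho\,V(t_j^-),\qquad
\rho=\max_{q\in\cP}\mu_qe^{\eta_q\tau_q^{\max}},
\]
and $\rho<1$ by \eqref{D}. By induction,
$V(t)\le\rho^{\,j}V(0)\max_qe^{\eta_q\tau_q^{\max}}$ for all $j\ge0$.
Here $j+1>t/\max_q\tau_q^{\max}$, so $V$ decays exponentially. Finally,
every $P_p(s)$ is a convex combination of finitely many fixed positive
definite matrices. Hence $V$ lies between two fixed positive multiples of
$\|\epsilon\|^2$, and the claim follows.
\end{proof}

\begin{remark}\label{remC1}
The proof uses neither \eqref{C1} nor the instability of the modes.
Condition \eqref{C1} has a plain meaning in the range $\beta_p\in(0,1]$
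considered in \cite{Chen}. Multiplying it by $2\beta_p$ shows that it is
equivalent to
\[
\Lambda_p(I)\prec-(\varphi/\tau_p^{\min})I .
\]
So if \eqref{C1} is kept and $\beta_p>0$, even the integral is
unnecessary: $P_{p,i}=I/2$ proves part (a).
\end{remark}

\begin{remark}
As in \cite{Chen}, the jump condition \eqref{J} is a further requirement
on the choice of matrices. It cannot follow from \eqref{C1}--\eqref{C2},
which hold for any modes once the $\eta_p$ are large. With two or more
topologies, a family that is constant in $i$ never meets it. This is why
part (b) is proved for all solutions of \eqref{L1}--\eqref{T}. Note also
that \eqref{T} is used only after time $\tau_p^{\min}$. It can be omitted
for any topology whose dwell time always equals $\tau_p^{\min}$.
\end{remark}

\subsection{The Metric for Leader Selection}

Put $\hat\cA_p=I_N\otimes A-L_p\otimes I_n+\frac12(h_p^{-1}-\eta_p)I$.
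For $Z\subseteq\Omega$, put $B_Z=D_Z\otimes I_n$, and let $C_{Z,p}$
consist of the nonzero columns of
\[
[\,B_Z,\ \hat\cA_pB_Z,\ \dots,\ \hat\cA_p^{Nn-1}B_Z\,],
\]
each scaled to unit length. The metric of \cite{Chen} is
\[
f(Z)=\sum_{p\in\cP}\sum_v
\operatorname{dist}^2(v,\operatorname{span}C_{Z,p}).
\]
Here $v$ runs over a fixed finite list of eigenvectors of $\hat\cA_p$
whose eigenvalues have nonnegative real part, and spans are taken over
$\mathbb C$. Set $\bar C_{Z,p}=C_{Z,p}^TC_{Z,p}/(Nn)$,
$\bar C_p=\bar C_{\Omega,p}$ and
\[
\lambda_{\min}(\bar C_p,s)=\min_{1\le|Z|\le s}
\lambda_{\min}(\bar C_{Z,p}).
\]
Passing to a principal submatrix cannot lower the smallest eigenvalue.
For $s\le N$ this is therefore the minimum over $|Z|=s$ used in
\cite{Chen}.

\begin{theorem}\label{ratio}
For $U\subseteq\Omega$ and $k\ge1$, the submodularity ratio of $f$
satisfies
\[
\gamma_{U,k}\ge\min_p\lambda_{\min}(\bar C_p,k+|U|)
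\ge\min_p\lambda_{\min}(\bar C_p).
\]
\end{theorem}

\begin{proof}
The second inequality holds because $\bar C_{Z,p}$ is a principal
submatrix of $\bar C_p$. Call the middle term $\lambda$. Since $f$ is
nonincreasing, $\gamma_{U,k}\ge0$, and we may assume $\lambda>0$. Then
each $C_{\{j\},p}$ has independent columns, hence at most $Nn$ of them.

Fix $p$, $v$ and sets $W,S$ as in Definition~1. Let $\Pi_Z$ be the
orthogonal projector onto $\operatorname{span}C_{Z,p}$, and put
$r=(\Pi_{W\cup S}-\Pi_W)v$. Adding $S$ to $W$ lowers the $(p,v)$ term of
$f$ by $\|r\|^2$. Adding a single $j\in S$ lowers it by
$\|\Pi_{W\cup\{j\}}r\|^2$. The vector $r$ lies in the span of
$C_{W\cup S,p}$ and is orthogonal to the columns of $C_{W,p}$. Therefore
\begin{align*}
Nn\,\lambda\|r\|^2&\le\|C_{W\cup S,p}^Tr\|^2
=\sum_{j\in S}\|C_{\{j\},p}^Tr\|^2\\
&\le Nn\sum_{j\in S}\|\Pi_{W\cup\{j\}}r\|^2 .
\end{align*}
The last step applies the Cauchy--Schwarz inequality to each unit column
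of $C_{\{j\},p}$. Summing over $p$ and $v$ gives
$\gamma_{U,k}\ge\lambda$.
\end{proof}

\begin{remark}
This argument adapts the smallest-eigenvalue estimates of \cite{DK,Alt}
to blocks of columns. The bound itself is often zero. If some $\hat\cA_p$
is invertible, then $C_{Z,p}$ has $|Z|Nn^2$ columns in $\mathbb R^{Nn}$.
In that case $\lambda=0$ whenever $N\ge2$ and $k+|U|\ge2$.
\end{remark}

\section{Examples}

This section shows that the hypotheses of Theorem~\ref{main} can hold
together with all modes unstable, and that \eqref{T} cannot be deleted.
It is not needed for the proofs above.

\subsection{Cases Statement}
Take $N\ge2$, any two undirected topologies, and $S=\Omega$. Given
$F_1,F_2\in\mathbb R^{n\times n}$, choose $K_p=A-F_p$, so that
\[
\cA_p=I_N\otimes F_p-L_p\otimes I_n .
\]
It suffices to check each example with $F_p$ in place of $\cA_p$, for
three reasons. First, $L_p\succeq0$ is singular, so $\cA_p$ and $F_p$
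have the same $\re\lr$ and the same $\beta_p$. Second, if $Q_{p,i}\succ0$
satisfy any of \eqref{L1}--\eqref{J} for $F_p$, then $I_N\otimes Q_{p,i}$
do so for $\cA_p$, because the added terms $-2L_p\otimes Q_{p,i}$ are
negative semidefinite. A common scaling puts these matrices below $I$.
Third, $N$ copies of a solution of $\dot x=F_\sigma x$ form a solution of
\eqref{sys}.

\subsection{Tracking with Unstable Modes}
Let $l_p=1$, $\tau_p^{\min}=1$, $\tau_p^{\max}=2$, $\eta_p=4$ and
$\mu_p=\mu=e^{-9}$. Put
\begin{gather*}
F_1=\diag(1,-\mu^{-2}),\\
Q_{1,0}=\diag(1,\mu),\qquad Q_{1,1}=\diag(1,\mu^{-1}),
\end{gather*}
and obtain $F_2$, $Q_{2,0}$, $Q_{2,1}$ by exchanging the two coordinates.
Both modes are unstable, $\beta_p=1$, and \eqref{C1}--\eqref{C2} hold for
$\varphi<2$. The left sides of \eqref{L1}--\eqref{T} are diagonal, with
one entry equal to $-2$ and the other below $-\mu^{-1}$. Condition
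\eqref{J} holds with equality, and \eqref{D} reads $-9+8<0$. Hence the
network tracks for all dwell times in $[1,2]$.

\subsection{The Role of the Terminal Inequality}

\begin{proposition}\label{counter}
There is a system \eqref{sys} with two unstable modes and the following
properties. Both $\beta_p$ lie in $(0,1]$, condition \eqref{C1} holds for
all small $\varphi>0$, and \eqref{C2} and \eqref{D} hold. Some matrices
$0\prec P_{p,i}\prec I$ satisfy \eqref{L1}, \eqref{L2} and \eqref{J}.
Yet an admissible periodic signal produces an unbounded solution.
\end{proposition}

The proof is in Appendix~A. The first mode slowly carries the state along
a chain of coordinates, and the second feeds the end of the chain back to
its start. Conditions \eqref{L1}--\eqref{L2} cover only the first three
time units of a visit, while the passage takes about sixty.

\section{Conclusion}

The tracking theorem of \cite{Chen} follows from one Lyapunov matrix per
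topology and one differential inequality, and its first eigenvalue
condition can be discarded. The terminal inequality \eqref{T} must be
kept in general. A numerical search for matrices satisfying the jump
condition should therefore impose \eqref{T} along with
\eqref{L1}--\eqref{L2} whenever a dwell time may exceed its minimum.

\appendices
\section{}

\begin{proof}[Proof of Proposition~\ref{counter}]
We use the reduction of Section~V-A with $n=62$. Write the state as
$(x,z)\in\mathbb R^{61}\times\mathbb R$, and let $b_0,\dots,b_{60}$ be
the standard basis of $\mathbb R^{61}$. Let $J$ be the shift with
$Jb_j=b_{j+1}$ for $j<60$ and $Jb_{60}=0$. Put $\kappa=e^{60}$ and
\begin{gather*}
u=(\kappa^{-1/2}b_0,\,1),\qquad w=(\kappa^{-1/2}b_{60},\,1),\\
M_1=\diag(J-I,-\kappa),\qquad M_2=-I-\kappa(I-uw^T).
\end{gather*}
Since $w^Tu=1$, the matrix $uw^T$ is idempotent. Take
\begin{gather*}
F_p=M_p+\tfrac98I,\qquad \eta_p=\tfrac94,\qquad l_p=\tau_p^{\min}=3,\\
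\tau_1^{\max}=60,\quad \tau_2^{\max}=3,\quad
\mu_1=e^{-136},\quad \mu_2=e^{-7}.
\end{gather*}
Then $h_p=1$, $\Lambda_p(Q)=M_p^TQ+QM_p$, and \eqref{D} holds.

\emph{Eigenvalue conditions.} Each $M_p$ has rightmost eigenvalue $-1$.
So $\lr(F_p)=\frac18>0$, and the left side of \eqref{C2} is $-\frac12$.
Let $m_p=\lambda_{\max}(M_p^T+M_p)$. Then
\begin{align*}
m_1&=2\cos(\pi/62)-2\in(-2,0),\\
m_2&=-2-2\kappa+\kappa\bigl(w^Tu+\|u\|\|w\|\bigr)=-1 .
\end{align*}
Hence $\beta_p=(1-m_p)/3\in(0,1)$, and \eqref{C1} holds for small
$\varphi$ by Remark~\ref{remC1}.

\emph{Conditions \eqref{L1} and \eqref{L2}.} Define
\begin{gather*}
g(x)=\sum_{j=0}^{60}e^{j/2}x_j^2,\qquad y=\kappa^{-1/2}z,\\
\zeta=y+x_{60}/\kappa,\qquad \xi=x-\zeta b_0 .
\end{gather*}
The pair $(\xi,\zeta)$ is another coordinate system, since
$x=\xi+\zeta b_0$ and $y=\zeta-\xi_{60}/\kappa$. Identifying symmetric
matrices with quadratic forms, define the positive definite matrices
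\begin{align*}
Q_{1,i}&=3^{-i}g(x)+\kappa^iy^2,\\
Q_{2,i}&=(4/\mu_1)\bigl(\kappa^{i-3}g(\xi)+\zeta^2\bigr),
\qquad 0\le i\le3 .
\end{align*}
The form $\Lambda_p(Q)$ is the derivative of $Q$ along the flow of $M_p$.
Along $M_1$ we have $\dot y=-\kappa y$. Also $g(Jx)\le e^{1/2}g(x)$, so
the Cauchy--Schwarz inequality gives
\[
\tfrac{d}{dt}g(x)\le2(e^{1/4}-1)g(x)\le\tfrac35g(x).
\]
Along $M_2$ we have $\dot\zeta=-\zeta$ and $\dot\xi=-(1+\kappa)\xi$. Thus
each of the four summands has the form $\theta^iH$ with $H\ge0$ and
$\dot H\le aH$, where $(a,\theta)$ is, in order,
\[
(\tfrac35,\tfrac13),\quad(-2\kappa,\kappa),\quad
(-2-2\kappa,\kappa),\quad(-2,1).
\]
The summand contributes at most $(a+\theta-1)\theta^iH$ to \eqref{L1},
and at most $(a\theta+\theta-1)\theta^iH$ to \eqref{L2}. Both
coefficients are negative for all four pairs, so \eqref{L1} and
\eqref{L2} hold.

\emph{Condition \eqref{J}.} We have $g(b_0)=1$, $x_{60}=\xi_{60}$ and
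$(x_{60}/\kappa)^2\le e^{-150}\min\{g(x),g(\xi)\}$. Any nonnegative
quadratic form $H$ obeys $H(v+v')\le2H(v)+2H(v')$. Hence
\[
Q_{1,0}\le4\bigl(g(\xi)+\zeta^2\bigr)=\mu_1Q_{2,3},
\]
and likewise
\begin{align*}
(\mu_1/4)Q_{2,0}&\le2e^{-180}g(x)+2\zeta^2\\
&\le6e^{-150}g(x)+4y^2\le162e^{-150}Q_{1,3}.
\end{align*}
Since $648<e^7$, this gives
$Q_{2,0}\le648e^{-14}Q_{1,3}\le\mu_2Q_{1,3}$.

\emph{Divergence.} Alternate $60$ time units of mode 1 with $3$ time
units of mode 2. The transition matrix over one period is
$\Phi=e^{567/8}e^{3M_2}e^{60M_1}$. Both matrix exponentials are entrywise
nonnegative, because the $M_p$ have nonnegative off-diagonal entries.
Indexing entries by the coordinates of $x$, we have
\begin{align*}
(e^{3M_2})_{0,60}&=e^{-3}(1-e^{-3\kappa})/\kappa>e^{-64},\\
(e^{60M_1})_{60,0}&=e^{-60}\,\frac{60^{60}}{60!}
\ge\frac{1}{e\sqrt{60}}>e^{-4},
\end{align*}
where we used Stirling's bound $d!\le e\,d^{\,d+1/2}e^{-d}$. Therefore
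$\Phi_{0,0}>e^{567/8-68}>1$, and
$(\Phi^j)_{0,0}\ge(\Phi_{0,0})^j\to\infty$. The solution starting at
$(b_0,0)$ is unbounded.
\end{proof}

\end{document}
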